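# A short proof of the maximal space theorem for thresholding algorithms

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An estimation method can be judged by the set of all functions which it recovers at a prescribed rate. This set is called its *maximal space*, or maxiset. Cohen, DeVore, Kerkyacharian and Picard [5] determined it for a general class of thresholding methods, including local, global and block thresholding. Their main result (Theorem 1 of [5]) identifies it as the intersection of a weak $\ell_q$ space with a space of basic smoothness. Their Theorem 7 is the counterpart for wavelets and the $L_p$ loss. The purpose of this paper is to give a simpler proof of both theorems, with no additional hypothesis on the estimators.

Some comments on earlier work are in order.

- The simplest proof of the general theorem known to us is the original one. It first establishes the equivalence of two descriptions of the weak space. It then divides the thresholding error into four sums, according to the sizes of the true and estimated atoms, and gives a separate argument for each. For the $L_p$ loss, it also uses unconditionality, the square function and results on restricted approximation from [4], and it separates $p\le2$ from $p>2$.

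- Kerkyacharian and Picard [11] extended the theory to well-concentrated unconditional bases. For the quadratic loss in particular models, maximal spaces have also been derived from oracle inequalities: see [1] for Gaussian white noise and [13] for Poisson processes.

- Our starting point is a pair of known inequalities for a single atom, both proved in Lemma 1. The lower bound is an observation of [5]. The upper bound is, for scalars, due to Delyon and Juditsky [6], who used it for minimax rates; see also [2, (11)]. The link between sums of truncated coefficients and weak $\ell_q$ is also classical [8].

Our contribution is to combine these inequalities so that the intermediate theory is no longer needed. In one direction, we apply Chebyshev's inequality directly to the error of the estimator, and the second description of the weak space never appears. In the other direction, one integral and one moment estimate replace the four sums. This also removes the hypothesis $\gamma\ge\alpha p$ from the main theorem.

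Since the first direction uses the loss only through a weak type inequality, it carries over to $L_p$ without unconditionality. The $L_p$ theorem then follows from size estimates on the wavelets, with no Littlewood–Paley theory and no distinction of cases in $p$.

### 1.1 Wavelet notation

Wavelets play no role in the main theorem. For the example below and for §5, let $(\psi_i,\tilde\psi_i)$ be a biorthogonal wavelet basis on $[0,1]$. We write $|i|\ge0$ for the level of the index $i$, the scaling functions being included in level $0$. Every $g\in L_p$, $1<p<\infty$, has the expansion

$$g=\sum_{j\ge0}\sum_{|i|=j}\beta_i(g)\psi_i,\qquad \beta_i(g)=\langle g,\tilde\psi_i\rangle ,$$

where the sum over $j$ converges in $L_p$. With $h_i:=2^{-|i|/2}(|\psi_i|+|\tilde\psi_i|)$, the only other properties that we use are

$$\#\{i:|i|=j\}\le C2^j,\qquad \sum_{|i|=j}h_i\le C,\qquad \int h_i\le C2^{-|i|}.\tag{1}$$

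These are immediate for the usual compactly supported or rapidly decaying wavelets [3, 12].

As in [5, (4)], Besov spaces are described by their coefficients: $g\in B^\sigma_\infty(L_p)$ means that $\sup_j2^{j\sigma}b_j(g)<\infty$, where

$$b_j(g)^p:=2^{j(p/2-1)}\sum_{|i|=j}|\beta_i(g)|^p .$$

### 1.2 The white noise example

Take an orthonormal wavelet basis, and suppose that the coefficients $\beta_i$ of $f$ are observed with $N(0,1/n)$ errors. Let $\hat f^n$ retain the observed coefficients with $2^{|i|}\le n/\log n$ whose modulus is at least $2t$, where $t=2\sqrt{\log n/n}$. In this case our proof comes down to the two estimates

$$\#\{i:\ t/2<|\beta_i|\le t\}\le 4t^{-2}\|\hat f^n-f\|_{L_2}^2$$

and

$$\mathbb E\|\hat f^n-f\|_{L_2}^2\le 9\sum_i\min(|\beta_i|,t)^2+\sum_{2^{|i|}>n/\log n}|\beta_i|^2+\frac Cn .$$

The first turns a rate of convergence into a count of the coefficients of each size. The second turns such a count, together with a bound on the tail, back into a rate.

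### 1.3 Plan of the paper

The estimators are described in §2. In §3 we define the weak spaces and prove the inequalities for one atom. The main theorem is stated and proved in §4, and the $L_p$ loss is treated in §5. Two by-products are noted in §6.

## 2 Atoms and thresholding estimators

We work in the framework of [5, §2.1]. The unknown $f$ belongs to a space $V$ and has a decomposition $f=\sum_i f_i$ over a countable index set. Each atom $f_i$ lies in a subspace $V_i$ with its own norm $\|\cdot\|_i$. Given estimators $\hat f_i^n\in V_i$, deterministic index sets $\lambda_n\subset\Lambda_n$ and a constant $\kappa>0$, the thresholding estimator is

$$\hat f^n=\sum_{i\in\lambda_n}\hat f_i^n+\sum_{i\in\Lambda_n\setminus\lambda_n}\hat f_i^n\,I\{\|\hat f_i^n\|_i\ge\kappa c(n)\}.\tag{2}$$

Throughout, $c(n)>0$ tends to $0$ and $\limsup c(n)/c(n+1)<\infty$. We set

$$t_n:=\kappa c(n)/2,\qquad \rho:=\sup_n c(n)/c(n+1)<\infty .$$

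Taking the last $n$ for which $t_n\ge s$, we see that

$$\text{for each } s\in(0,t_1]\text{ there is an } n \text{ with } s\le t_n\le\rho s.\tag{3}$$

Three numbers are attached to an atom, the dependence on $n$ being understood:

- its size $x_i:=\|f_i\|_i$;
- the noise $e_i:=\|\hat f^n_i-f_i\|_i$, for $i\in\Lambda_n$;
- the final error $d_i$, which is the distance in $V_i$ between $f_i$ and the $i$-th term of (2).

In particular, $d_i=e_i$ on $\lambda_n$ and $d_i=x_i$ outside $\Lambda_n$.

We write $A\lesssim B$ if $A\le CB$, where $C$ may depend on $f$ and on the fixed parameters, but not on $n$, the running indices and scales, or the observations. We write $A\sim B$ if also $B\lesssim A$.

For $0<p<\infty$, the norm of $V$ is *$p$-sequential*, with weights $p_i>0$, if $\|\sum g_i\|^p$ is uniformly equivalent to $\sum p_i\|g_i\|_i^p$. As in [5, (27)], this is applied term by term to $f$ and to $\hat f^n-f$:

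$$\|f\|^p\sim\sum_ip_ix_i^p,\qquad \|\hat f^n-f\|^p\sim\sum_ip_id_i^p.\tag{4}$$

## 3 Weak spaces and inequalities for one atom

Fix $\alpha\in(0,1)$, and put $q:=(1-\alpha)p$ and $\mu(E):=\sum_{i\in E}p_i$. The weak space and the space of basic smoothness of [5] are defined by

$$f\in V_q^*\iff \mu\{i:x_i>s\}\lesssim s^{-q}\quad\text{for all } s>0,$$

$$f\in BS\iff\sum_{i\notin\Lambda_n}p_ix_i^p\lesssim c(n)^{\alpha p}\quad\text{for all } n.$$

We shall need nothing about these spaces beyond their definitions.

**Lemma 1** *Let $t=t_n$ and $z_i:=e_iI\{e_i\ge t\}$.*

(A) *If $i\notin\lambda_n$ and $x_i\le t$, then $d_i\ge x_i$.*

(B) *If $i\in\Lambda_n\setminus\lambda_n$, then $d_i\le3\max\{\min(x_i,t),\,z_i\}$.*

**Proof.** (A) A discarded atom has $d_i=x_i$. A retained one has $d_i\ge2t-x_i\ge x_i$.

(B) If $x_i<t$ and $e_i<t$, the atom is discarded and $d_i=x_i=\min(x_i,t)$. Otherwise the right side equals $3\max(t,e_i)$, while $d_i\le e_i+2t$ because thresholding moves $\hat f_i^n$ by at most $2t$. □

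## 4 The case of p-sequential norms

### 4.1 The main theorem

**Theorem 1** *Let $0<p<\infty$, let the norm of $V$ be $p$-sequential, and let $f\in V$. Suppose that for some $\gamma\ge0$ and all $n$,*

(a) $\mathbb E\,e_i^{2p}\lesssim c(n)^{2p}$ *for $i\in\Lambda_n$,*

(b) $P(e_i\ge\kappa c(n)/2)\lesssim c(n)^\gamma$ *for $i\in\Lambda_n\setminus\lambda_n$,*

(c) $\mu(\Lambda_n)\lesssim c(n)^{-q-\gamma/2}$ *and* $\mu(\lambda_n)\lesssim c(n)^{-q}$.

*Then each of these properties implies the other:*

(i) $\mathbb E\|\hat f^n-f\|^p\lesssim c(n)^{\alpha p}$ *for all $n$;*

(ii) $f\in V_q^*\cap BS$.

**Remarks**

(R1) This contains Theorem 1 of [5], which assumes in addition that $\gamma\ge\alpha p$ and that $c(n)$ is decreasing.

(R2) In [5], the condition $\gamma\ge\alpha p$ serves to control the large atoms which are discarded by mistake. By (B), the error on such an atom is at most three times the noise, so no separate estimate is required.

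### 4.2 Proof of Theorem 1

#### 4.2.1 (i) ⇒ (ii)

Since $d_i=x_i$ outside $\Lambda_n$, (4) and (i) give $f\in BS$. By (4) and Chebyshev's inequality,

$$\mu\{x_i>s\}\lesssim s^{-p}\|f\|^p,\qquad\mu\{d_i>s\}\lesssim s^{-p}\|\hat f^n-f\|^p.\tag{5}$$

Let $E_s:=\{i:\ s/2<x_i\le s\}$. If $s\le t_1$, choose $n$ by (3). Then (A) gives $E_s\subset\lambda_n\cup\{d_i>s/2\}$, whatever the observations. Hence, by (c), (5) and (i),

$$\mu(E_s)\le\mu(\lambda_n)+\mathbb E\,\mu\{d_i>s/2\}\lesssim t_n^{-q}+s^{-p}t_n^{p-q}\lesssim s^{-q}.\tag{6}$$

If $s>t_1$, the first part of (5) gives $\mu(E_s)\lesssim s^{-p}\lesssim s^{-q}$. Therefore, for every $s>0$,

$$\mu\{x_i>s\}=\sum_{k\ge1}\mu(E_{2^ks})\lesssim s^{-q}.$$

#### 4.2.2 (ii) ⇒ (i)

Let $t=t_n$. Since $f\in V_q^*$,

$$\sum_ip_i\min(x_i,t)^p=p\int_0^ts^{p-1}\mu\{x_i>s\}\,ds\lesssim t^{p-q}.$$

By the Cauchy–Schwarz inequality, (a) and (b), we have $\mathbb E\,e_i^p\lesssim t^p$ on $\lambda_n$, and

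$$\mathbb E\,z_i^p\le(\mathbb E\,e_i^{2p})^{1/2}P(e_i\ge t)^{1/2}\lesssim t^{p+\gamma/2}\quad\text{on }\Lambda_n\setminus\lambda_n.\tag{7}$$

Inserting (B) into (4), we obtain

$$\mathbb E\|\hat f^n-f\|^p\lesssim t^{p-q}+t^{p+\gamma/2}\mu(\Lambda_n)+t^p\mu(\lambda_n)+\sum_{i\notin\Lambda_n}p_ix_i^p .$$

By (c) and $f\in BS$, the right side is $\lesssim t^{p-q}\sim c(n)^{\alpha p}$. □

## 5 Local thresholding under the L_p loss

### 5.1 The result

Let $1<p<\infty$. In the notation of §1.1, take

$$f_i=\beta_i(f)\psi_i,\qquad\|\beta\psi_i\|_i=|\beta|,\qquad p_i=2^{|i|(p/2-1)},$$

and let $\lambda_n=\emptyset$ and $\Lambda_n=\{i:2^{|i|}\le c(n)^{-2}\}$. The equivalence (4) fails for $L_p$ when $p\ne2$, but Lemma 1 is still available. The next statement is Theorem 7 of [5] when $c(n)=(\log n/n)^{1/2}$, the sequence being started at $n=2$.

**Theorem 2** *Let $f\in L_p$, and suppose that* (a) *and* (b) *hold with $\gamma\ge2\alpha p$. Then each of these properties implies the other:*

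(i) $\mathbb E\|\hat f^n-f\|_{L_p}^p\lesssim c(n)^{\alpha p}$ *for all $n$;*

(ii) $f\in V_q^*\cap B^{\alpha/2}_\infty(L_p)$.

The following lemma replaces (4). Its estimates are known: (8) is standard, (9) is a form of Temlyakov's inequality [14, 4], and (10) is a Lorentz embedding of the kind studied in [4, 10]. We derive them from (1) alone. The proof borrows Hedberg's splitting device [9] and the duality argument familiar from bidemocratic bases [7].

**Lemma 2** *Uniformly in the level $j$, the numbers $a_i\ge0$, the function $g\in L_p$, the index set $E$ and $s>0$,*

$$\Big\|\sum_{|i|=j}a_i|\psi_i|\Big\|_{L_p}^p\lesssim\sum_{|i|=j}p_ia_i^p,\qquad b_j(g)\lesssim\|g\|_{L_p},\tag{8}$$

$$\Big\|\sum_{i\in E}|\psi_i|\Big\|_{L_p}^p\lesssim\mu(E),\tag{9}$$

$$\mu\{i:|\beta_i(g)|>s\}\lesssim s^{-p}\|g\|_{L_p}^p.\tag{10}$$

**Proof.** Hölder's inequality and (1) give

$$\Big(\sum_{|i|=j}a_i|\psi_i|\Big)^p\lesssim2^{jp/2}\sum_{|i|=j}a_i^ph_i,\qquad p_i|\beta_i(g)|^p\lesssim\int|g|^ph_i .$$

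Integrating the first inequality and summing the second over $|i|=j$, we get (8).

Now let $1<r<\infty$, $w_i:=2^{|i|p/(2r)}$ and $H:=\sum_{i\in E}w_i^rh_i$. By (1), $\int H\lesssim\mu(E)$. For any $u>0$,

$$\sum_{i\in E}w_ih_i\lesssim u+u^{1-r}H .$$

Indeed, by (1) the terms with $w_i\le u$ are dominated by a geometric series over the levels, and the others satisfy $w_i\le u^{1-r}w_i^r$. At each point where $0<H<\infty$, take $u=H^{1/r}$. This gives $\sum_{i\in E}w_ih_i\lesssim H^{1/r}$, a bound which is trivial at the other points. Thus

$$\Big\|\sum_{i\in E}w_ih_i\Big\|_{L_r}^r\lesssim\mu(E).$$

For $r=p$ we have $|\psi_i|\le w_ih_i$, and (9) follows. For $r=p/(p-1)$ we have $p_i|\tilde\psi_i|\le w_ih_i$. So every finite set $E\subset\{i:|\beta_i(g)|>s\}$ satisfies

$$s\,\mu(E)\le\int|g|\sum_{i\in E}p_i|\tilde\psi_i|\lesssim\|g\|_{L_p}\,\mu(E)^{1-1/p},$$

which proves (10). □

### 5.2 Proof of Theorem 2

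#### 5.2.1 (i) ⇒ (ii)

Applied to $f$ and to $\hat f^n-f$, inequality (10) is exactly (5). The argument of §4.2.1 therefore shows, with no change, that $f\in V_q^*$.

For large $j$, apply (3) with $s=\kappa2^{-j/2}$. Then $2\cdot2^{-j/2}\le c(n)\le2\rho\,2^{-j/2}$, so $\hat f^n$ has no term of level $j$. By (8),

$$b_j(f)^p=\mathbb E\,b_j(f-\hat f^n)^p\lesssim\mathbb E\|\hat f^n-f\|_{L_p}^p\lesssim2^{-j\alpha p/2}.$$

Hence $f\in B^{\alpha/2}_\infty(L_p)$.

#### 5.2.2 (ii) ⇒ (i)

Write $t=t_n$ and $c=c(n)$. By (B), the triangle inequality and (8),

$$\big(\mathbb E\|\hat f^n-f\|_{L_p}^p\big)^{1/p}\lesssim\Big\|\sum_i\min(x_i,t)|\psi_i|\Big\|_{L_p}+\sum_{2^j\le c^{-2}}\Big(\sum_{|i|=j}p_i\,\mathbb E\,z_i^p\Big)^{1/p}+\sum_{2^j>c^{-2}}b_j(f).$$

In the first term, write $\min(x_i,t)=\int_0^tI\{x_i>s\}\,ds$, move the norm inside the integral, and apply (9) to $E=\{x_i>s\}$. In the second, use (7) and $\sum_{|i|=j}p_i\lesssim2^{jp/2}$. By (ii), the right side is then at most a constant times

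$$\int_0^ts^{-q/p}\,ds+c^{1+\gamma/(2p)}\sum_{2^j\le c^{-2}}2^{j/2}+\sum_{2^j>c^{-2}}2^{-j\alpha/2}\ \lesssim\ c^\alpha+c^{\gamma/(2p)}\ \lesssim\ c^\alpha.\qquad\square$$

## 6 Final remarks

In Theorem 1, the assumptions on the noise are used only to obtain

$$\sum_{i\in\lambda_n}p_i\,\mathbb E\,e_i^p+\sum_{i\in\Lambda_n\setminus\lambda_n}p_i\,\mathbb E\big(e_i^pI\{e_i\ge t_n\}\big)\lesssim c(n)^{\alpha p}.\tag{11}$$

This one condition can therefore replace (a), (b) and the first half of (c). It is close to being necessary. If $e_i\ge4t_n$, then $d_i\ge e_i-2t_n\ge e_i/2$, so (i) implies (11) with $4t_n$ in place of $t_n$.

When $\gamma>0$, both theorems also hold for any measurable shrinkage rule which sends $\hat f_i^n$ to $0$ if $\|\hat f_i^n\|_i<2t_n$ and never moves it by more than $2t_n$. Soft thresholding is an example. The proof of (B) uses only these two properties. In place of (A), note that for $i\in\Lambda_n\setminus\lambda_n$ with $x_i\le t_n$, we have $d_i=x_i$ on the event $e_i<t_n$. By (b), this event has probability at least $1/2$ once finitely many $n$ are omitted. So (6) holds with a factor $2$ in front of the expectation, and the rest of the argument is unchanged.
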